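# Online Influence Maximization with Regret Governed by the Spread, Not the Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online influence maximization in the independent cascade model, with edge semi-bandit feedback and activation probabilities that are linear in $d$ features. On a general network with $L$ nodes and edge set $\mathcal E$, the best published regret bound after $n$ rounds is $\tilde O(dL\sqrt{|\mathcal E|n})$. We give a polynomial-time algorithm that calls a standard offline oracle once per round and has regret
$$\tilde O\big(dF^{3/2}\sqrt n/K+dF^2/K\big),$$
where $K$ is the number of seeds and $F$ is the unknown optimal spread. The size of the network enters only through the logarithm of its maximum out-degree. A matching lower bound determines the minimax regret jointly in $d$, $F$, $K$ and $n$, up to logarithmic factors, whenever $n\ge F$ or $d\ge K$. The same algorithm is optimal on networks of a given size. For fixed $d\ge2$, $K\le L/31$ and $n\ge L^{3/2}$, the minimax regret is $\tilde\Theta(\min\{L,L^{5/4}K^{-3/4}\}\sqrt n)$.

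## 1 Introduction

In influence maximization (IM), an agent activates $K$ users of a social network and wants the resulting cascade to reach as many users as possible [10]. When the activation probabilities are unknown, the agent has to learn them from its own campaigns.

Wen, Kveton, Valko and Vaswani [17] proposed to share information across edges through a $d$-dimensional linear model. Their main theorem bounds the regret of the algorithm IMLinUCB by $\tilde O(dC_*\sqrt{|\mathcal E|n})$, where the *maximum observed relevance* $C_*$ is at most $(L-K)\sqrt{|\mathcal E|}$. Liu et al. [12] improved the worst case to $\tilde O(dL\sqrt{|\mathcal E|n})$.

Both bounds grow polynomially with the network, although the model has only $d$ parameters. If the best campaign reaches a thousand users out of a billion, the bounds still charge for the billion. We show that this charge is unnecessary and determine what replaces it.

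We make four contributions. First, we prove that a seed set which cannot be improved much by a single swap is insensitive to errors in the activation probabilities. Its sensitivity is controlled by a complexity metric that we call the *effective depth*. Second, we turn this inequality into an algorithm, StableIM, which works with any approximation oracle. Third, we prove a regret bound that is free of $L$ and $|\mathcal E|$, and show that StableIM also meets the guarantee of [17] on every instance, up to logarithmic factors. Finally, we prove two matching lower bounds. The second reveals a transition at $K=L^{1/3}$, beyond which additional seeds reduce the worst-case regret.

## 2 Influence Maximization under the Independent Cascade Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple directed graph with $L$ nodes and at least one edge, and let $1\le K<L$. Cycles are allowed. Given probabilities $p\in[0,1]^{\mathcal E}$, each edge $e$ is *live* independently with probability $p(e)$. A seed set $S$ influences the set $A$ of nodes reachable from $S$ along live edges, including $S$ itself.

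For node weights $y\ge0$, write $y(A)=\sum_{v\in A}y(v)$ and
$$f_y(S,p)=\mathbb E_p[y(A)].$$
This function is monotone in $p$, and monotone and submodular in $S$ [10]. The *spread* $f(S,p)$ is the case $y=\mathbf 1$.

An $(\alpha,\gamma)$-approximation oracle takes $p$ and returns $K$ seeds. With probability at least $\alpha$, their spread is at least $\gamma\max_{|S|=K}f(S,p)$. We never ask the oracle to handle node weights or a modified graph.

## 3 Influence Maximization Semi-Bandit

### 3.1 Protocol

We use the protocol of [17]. The true probabilities $\bar w$ are unknown. In each round $t=1,\dots,n$, the agent picks $K$ seeds $S_t$, and fresh live edges are drawn according to $\bar w$. The agent earns the size of the influenced set $A_t$ and sees the state of every edge leaving a node of $A_t$. The optimal spread is
$$F=\max_{|S|=K}f(S,\bar w)\in[K,L].$$

### 3.2 Linear generalization

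As in the main theorem of [17], we assume that $\bar w(e)=x_e^\top\theta^*$. The features $x_e\in\mathbb R^d$ are known, $\|x_e\|_2\le1$, and $\|\theta^*\|_2\le D$ for a known $D>0$. In the *tabular case*, each edge has its own parameter.

The agent also knows a number $\tau\le L$ such that every directed path has at most $\tau$ edges. This is no restriction, since $\tau=L$ is always valid.

### 3.3 StableIM algorithm

**Confidence intervals.** Observed edges are processed one at a time, in breadth-first order within each round. Edges with $x_e=0$ are skipped. Let observation $j$ have feature $x_j$ and outcome $o_j\in\{0,1\}$. With $\delta=1/(nK)$, define
$$M_k=D^{-2}I+\sum_{j\le k}\frac{x_jx_j^\top}{\sigma_j^2},\qquad \hat\theta_k=M_k^{-1}\sum_{j\le k}\frac{x_jo_j}{\sigma_j^2},\qquad G_k=\log\det(D^2M_k),$$
$$c_k^2=1+2G_k+8\log(1/\delta),\qquad r_k(x)=c_k\|x\|_{M_k^{-1}}.$$
If $k$ observations precede round $t$, then $\ell_t(e)$ and $U_t(e)$ are the projections onto $[0,1]$ of $x_e^\top\hat\theta_k-r_k(x_e)$ and $x_e^\top\hat\theta_k+r_k(x_e)$. If observation $j$ is of edge $e$ in round $t$, we set
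$$\sigma_j^2=U_t(e)(1-\ell_t(e))+r_{j-1}(x_e).$$
In the tabular case, we run a separate copy of this estimator for each edge, with $d=D=x_e=1$ and $\delta=1/(nK|\mathcal E|)$.

We measure the uncertainty of an edge $e$ and of a node $u$ by
$$h_t(e)=\arcsin\sqrt{U_t(e)}-\arcsin\sqrt{\ell_t(e)},\qquad b_t(u)=\sum_{e\text{ leaving }u}h_t(e)^2.$$

**Stable sets.** For $y\ge\mathbf 1$, a set $S$ of $K$ seeds is *stable for* $(y,p)$ if
$$f_y(S\cup\{u\},p)-f_y(S,p)\le 5f_y(S,p)/K\qquad\text{for all }u\in\mathcal V.$$
The routine $\mathrm{Stabilize}(S,y,p)$ swaps a seed for a non-seed as long as some swap multiplies the estimated value of $f_y$ by at least $1+1/K$.

**Transfer.** The routine $\mathrm{Transfer}(S,\beta)$ gradually replaces optimistic probabilities by a bonus for influencing uncertain nodes. For $\zeta\in[0,1]$, let
$$p_\zeta(e)=\sin^2\!\big(\arcsin\sqrt{U_t(e)}-\zeta h_t(e)\big),\qquad y_\zeta=\mathbf 1+\zeta\beta b_t.$$
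Thus $p_0=U_t$ and $p_1=\ell_t$. With $m=\lceil13n|\mathcal E|^2(L+3\beta|\mathcal E|)\rceil$, the routine performs
$$S\leftarrow\mathrm{Stabilize}(S,y_{j/m},p_{j/m})\qquad\text{for }j=1,\dots,m,$$
and returns $S$.

**Parameters.** Let $\Gamma=d^2$, or $\Gamma=|\mathcal E|$ in the tabular case. Put
$$\nu=\sqrt{n/\Gamma},\qquad s(z)=\min\{\tau,\ z/K,\ \sqrt{L/K}\}\quad(z\ge K).$$

> **Algorithm 1: StableIM**
>
> Keep two accounts, *direct* and *transfer*, both initially zero. In round $t$:
>
> 1. Compute $\ell_t$ and $U_t$. Set $S_t^0=\mathrm{Stabilize}(\mathrm{ORACLE}(U_t),\mathbf 1,U_t)$.
> 2. Use the mode with the smaller account, breaking ties arbitrarily.
>    - *Direct:* set $S_t=S_t^0$.
>    - *Transfer:* for $H=K,2K,4K,\dots$, compute $S=\mathrm{Transfer}(S_t^0,\beta)$ with $\beta=\nu H\sqrt{s(H)/K}$. Let $S_t$ be the first such $S$ with $\hat f(S,\ell_t)\le H$.
> 3. Add $\big(1-\hat f(S_t,\ell_t)/\hat f(S_t^0,U_t)\big)_+$ to the account of the mode used.
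> 4. Play $S_t$ and update the estimator.

Each estimate $\hat f_y$ is an average over fresh simulations. We use enough simulations that, with probability at least $1-1/(nK)$, every estimate in the run is *accurate*, meaning within $1/(4n)$ of its mean. We also cut off Stabilize after $\lceil8K\log y(\mathcal V)\rceil+1$ swaps, a limit that accurate estimates never reach. By Hoeffding's inequality, the computation outside the oracle is polynomial in $L$, $d$ and $n$. The algorithm does not need $F$, $\alpha$ or $\gamma$.

### 3.4 Performance metrics

The scaled regret of [17] is
$$R^{\eta}(n)=\sum_{t=1}^n\mathbb E\big[F-f(S_t,\bar w)/\eta\big].$$
Our upper bounds concern $\eta=\alpha\gamma$. Our lower bounds concern the ordinary regret $R(n)=R^1(n)$, so statements about minimax rates refer to an exact oracle.

## 4 Analysis

Throughout, $C$ and $c$ denote positive universal constants whose values may change from line to line.

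### 4.1 Effective depth

The *effective depth* of an instance is
$$s_*=s(F)=\min\{\tau,\ F/K,\ \sqrt{L/K}\}\ge1.$$

Errors in the probabilities matter most when a cascade stays near criticality for many generations, because they then compound. The three terms are three limits on the length of such a phase:

- It cannot outlast the longest path.
- Each generation contributes about $K$ nodes to the spread, so there are at most about $F/K$ generations.
- To avoid saturation over $s$ generations, each generation needs about $Ks$ available nodes, so $Ks^2\lesssim L$.

Theorem 3 in the appendix makes this intuition precise for all graphs and probabilities.

We use two further graph parameters. Let $\Delta$ be the maximum out-degree. Let $N\in[1,L-K]$ be the largest number of non-seed nodes reachable in $\mathcal G$ from $K$ seeds.

### 4.2 Regret guarantees

**Theorem 1.** *Let $\iota=\log(3+nF\Delta(1+D))$. With any $(\alpha,\gamma)$-approximation oracle, StableIM satisfies all three bounds*
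$$R^{\alpha\gamma}(n)\le\frac{C\iota^2}{\alpha}\left(\frac{dF^{3/2}\sqrt n}{K}+\frac{dF^2}{K}\right),\tag{1}$$
$$R^{\alpha\gamma}(n)\le\frac{C\iota^2}{\alpha}\left(dF\sqrt{\frac{s_*n}{K}}+dF\Big(1+\frac\tau K\Big)\right),\tag{2}$$
$$R^{\alpha\gamma}(n)\le\frac{C\iota}{\alpha}\,dN\sqrt n.\tag{3}$$
*In the tabular case, with $\iota=\log(3+nK|\mathcal E|)$,*
$$R^{\alpha\gamma}(n)\le\frac{C\iota^2}{\alpha}\min\left\{F\sqrt{\frac{s_*|\mathcal E|n}{K}}+F,\ \ N\sqrt{|\mathcal E|n}\right\}.\tag{4}$$

**Theorem 2.** *Let $K,n\ge1$ and $D=\sqrt2$.*

*(a) Let $d,\tau\ge2$ be integers and let $F_0\ge9K$. There is a graph with features in $\mathbb R^d$, with $\Delta\le F_0$ and no path longer than $\tau$, on which every algorithm has*
$$R(n)\ge c\min\left\{nF_0,\ dF_0\sqrt{\frac{n\min\{\tau,F_0/K\}}{K}}\right\}$$
*for some $\theta^*$ with $F\le F_0$.*

*(b) Let $L\ge31K$. There is a graph on $L$ nodes with features in $\mathbb R^2$ on which every algorithm has*
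$$R(n)\ge c\min\{L,\ L^{5/4}K^{-3/4}\}\sqrt n$$
*for some $\theta^*$.*

The proofs are in Appendices A and B.

**Tightness for a given spread.** Consider networks of any size with $F,\Delta\le F_0$, where $F_0\ge9K$, $d\ge2$ and $D=\sqrt2$. By (1), the trivial bound $nF_0$ and Theorem 2(a), their minimax regret is
$$\tilde\Theta\big(\min\{nF_0,\ dF_0^{3/2}\sqrt n/K\}\big)$$
whenever $n\ge F_0$. If $d\ge K$, this holds at every horizon, because $\min\{nF_0,dF_0^2/K\}\le F_0^{3/2}\sqrt{dn/K}$. For shallow networks with $2\le\tau\le F_0/K$, bound (2) is tight in the same sense once $n\ge K+\tau$.

**Tightness for a given size.** Fix $d\ge2$ and $D=\sqrt2$, and let $L\ge31K$ and $n\ge L^{3/2}$. Bounds (2) and (3) with $F\le L$, together with Theorem 2(b), give the minimax regret
$$\tilde\Theta(L\sqrt n)\quad\text{if }K\le L^{1/3},\qquad\qquad\tilde\Theta(L^{5/4}K^{-3/4}\sqrt n)\quad\text{if }K\ge L^{1/3}.$$

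| Networks | Wen et al. [17] | Liu et al. [12] | StableIM |
|---|---|---|---|
| optimal spread $F$ | $dL\lvert\mathcal E\rvert$ | $dL\sqrt{\lvert\mathcal E\rvert}$ | $dF^{3/2}/K$ |
| $L$ nodes | $dL^3$ | $dL^2$ | $d\min\{L,L^{5/4}K^{-3/4}\}$ |

*Table 1: Worst-case coefficient of $\sqrt n$, without logarithms and oracle factors.*

**Comparison with maximum observed relevance.** In [17], $C_*^2=\max_S\sum_eN_{S,e}^2P_{S,e}$. Here $P_{S,e}$ is the probability of observing $e$, and $N_{S,e}$ counts the non-seed nodes reached by a path that starts at a seed, uses $e$, and contains no other seed.

Every reachable non-seed node is counted by some edge leaving $S$, and these edges are always observed. Cauchy–Schwarz therefore gives $N\le C_*\sqrt{|\mathcal E|}$. Up to logarithms, (3) and (4) are thus never worse than the main theorem of [17].

That paper conjectured that its bound $\tilde O(d(L-K)|\mathcal E|\sqrt n)$ is within $\tilde O(\sqrt{d|\mathcal E|})$ of optimal. By (3), the gap is at least of order $|\mathcal E|$, so the conjecture fails when $d\ll|\mathcal E|$.

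**What remains open.** Theorem 2(a) uses networks of size exponential in $d$ and in their depth. We do not determine the joint dependence on $d$ and $L$, and we do not claim that (4) or the additive terms are optimal. The running time is a large polynomial.

### 4.3 Proof sketch

Let $S$ be stable, with weighted spread $J$, and let $X$ be the expected total uncertainty of the nodes it influences. We explore the live edges *backwards* from each target node. An edge can matter only while the target might still be uninfluenced. Summed over targets, the probability that this is so when the edge is examined equals the marginal gain of the edge's head, which stability bounds by $5J/K$.

This leads to the key estimate: along the path $p_\zeta$, the weighted spread falls at rate at most $\tilde O(J\sqrt{s(J)X/K})$. Meanwhile the bonus grows at rate $\beta X$. The net rate of loss is thus $\tilde O(J^2s(J)/(K\beta))$, whatever the value of $X$. Local search maintains stability along the path and never lowers the objective.

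At the end of the path the probabilities are pessimistic, so the bonus counts only uncertainty that the real cascade will encounter. The regret is then roughly $\beta d^2+nF^2s_*/(K\beta)$, and our choice of $\beta$ balances the two terms. A second-moment bound handles the possibility that the uncertainty is concentrated in rare cascades.

## 5 Related Work

Wang and Chen [16] obtained $\tilde O(L|\mathcal E|\sqrt n)$ in the tabular case. Perrault et al. [13] sharpened the gap-dependent bounds using submodular exploration bonuses. Our node bonus is related to theirs, but the oracle never has to optimize it.

Liu et al. [11, 12] developed variance-adaptive algorithms for bandits with triggered arms. Their bounds avoid the factor $\sqrt{|\mathcal E|}$ under an additional smoothness condition. For IM on general graphs, the bound of [12] is the one in Table 1.

The general results of Harada, Kawase and Sumita [7] specialize to $\tilde O(L\sqrt{|\mathcal E|n})$ in the tabular case, and they also give a first-order refinement. The second bound in (4) is therefore known in substance. To our knowledge, no earlier result gives (1), (2) or Theorem 2.

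**Sensitivity of the spread.** He and Kempe [9] pointed out that near-critical cascades make IM unstable, and our lower bounds quantify this effect. Sadeh, Cohen and Kaplan [14] and Spaeh et al. [15] control fluctuations of the cascade size through its depth and the largest influence of a single node. Our inequalities use marginal gains, which can be smaller by a factor of order $K$. Lemma 4 is a marginal-gain version of the bound in [14] and of the tree-graph inequality [2].

**Borrowed tools.** Backward exploration is the basis of reverse influence sampling [4]. Our estimator follows the weighted regression of [12, 18]. Lemma 5 is a form of the Hellinger chain rule used in [6]. The two accounts are an instance of regret balancing [1]. The hypercube argument in Theorem 2(a) follows the lower bounds for linear bandits that originate in [5].

# Appendix

## A Proof of Theorem 1

Let $\mathcal H_t$ be the history, including the agent's randomness, just before $S_t$ is played. Define
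$$I_t=\mathbb E[\min\{b_t(A_t),d\}\mid\mathcal H_t].$$
In the tabular case, define $I_t=\mathbb E[b_t(A_t)\mid\mathcal H_t]$ instead. We drop the index $t$ when discussing a single round.

We use five lemmas, which are proved after the main argument.

**Lemma 1.** *With probability at least $1-1/(nK)$, we have $\ell_t\le\bar w\le U_t$ for all $t$. Moreover, $\mathbb E\sum_tI_t\le C\Gamma\iota^2$.*

**Lemma 2.** *With accurate estimates, Stabilize returns a stable set and does not decrease $f_y$.*

**Lemma 3.** *Let $S^0$ be stable for $(\mathbf 1,U)$, and let $H\ge K$ and $\beta>0$. With accurate estimates, $S=\mathrm{Transfer}(S^0,\beta)$ is stable for $(\mathbf 1+\beta b,\ell)$, and*
$$f_{\mathbf 1+\beta b}(S,\ell)\ge\min\{f(S^0,U),4H\}-C\log(2K)\frac{H^2s(H)}{K\beta}-\frac1n.$$

**Lemma 4.** *Let $z\ge0$ be node weights, and put $Y=z(A)$ and $\mu=f_z(S,p)$. If $f_z(S\cup\{u\},p)\le\mu+\Lambda$ for every $u$, then*
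$$\mathbb E_pY^2\le\mu^2+\Lambda\min\{\tau\mu,\ f(S,p)(\mu+\Lambda)\}.$$

**Lemma 5.** *Every set $S$ of $K$ seeds satisfies*
$$f(S,U)-f(S,\ell)\le4N\sqrt{\mathbb E_\ell\min\{1,b(A)\}}.$$

### A.1 Main argument

Let $\xi_t\in\mathcal H_t$ be the event that all intervals computed so far contain $\bar w$ and all estimates so far are accurate. Then $\mathbb P(\xi_n^c)\le2/(nK)$. Put
$$J_t=f(S_t^0,U_t),\qquad\varepsilon_t=\big(1-f(S_t,\ell_t)/J_t\big)_+.$$
On $\xi_t$, stability and submodularity show that every set of $K$ seeds has spread at most $6J_t$ under $U_t$. Hence $J_t\ge F/6$.

**Step 1: reduction to one mode.** If $\xi_n$ holds and the oracle succeeds in round $t$, then $f(S_t,\bar w)\ge(1-\varepsilon_t)J_t\ge(1-\varepsilon_t)\gamma F$. So in all cases
$$f(S_t,\bar w)\ge\gamma F\big(\mathbf 1\{\text{oracle succeeds}\}-\varepsilon_t\mathbf 1_{\xi_n}-\mathbf 1_{\xi_n^c}\big).$$
Taking expectations and summing gives
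$$\alpha R^{\alpha\gamma}(n)\le F\,\mathbb E\Big[\mathbf 1_{\xi_n}\sum_t\varepsilon_t\Big]+\frac{2F}K.$$

On $\xi_n$, the amount added to an account in round $t$ is within $1/(nJ_t)\le6/(nF)$ of $\varepsilon_t$. Also $\varepsilon_t\le\min\{1,6N/F\}$, since all spreads lie in $[K,K+N]$. The two accounts never differ by more than the largest single addition. Finally, $F/K\le2\min\{F,N\}$. Therefore, for *either* mode, with $\mathcal T$ the set of rounds that use it,
$$\alpha R^{\alpha\gamma}(n)\le2F\,\mathbb E\sum_{t\in\mathcal T}\mathbf 1_{\xi_t}\varepsilon_t+C\min\{F,N\}.\tag{5}$$

**Step 2: direct rounds.** On $\xi_t$, Lemma 5 and $\ell_t\le\bar w$ give $F\varepsilon_t\le24N\sqrt{I_t}$. By Cauchy–Schwarz and Lemma 1,
$$\mathbb E\sum_t\sqrt{I_t}\le C\iota\sqrt{\Gamma n}.\tag{6}$$
Substituting in (5) proves (3) and the second bound in (4).

**Step 3: transfer rounds.** Fix a transfer round in which $\xi_t$ holds, and let $H$ and $\beta$ be the accepted values. Write $f=f(S_t,\ell_t)$, so that $f\le\min\{F,2H\}$. Either $H=K$, or the level $H/2$ was rejected and $H/2<F+1/4$. In both cases $H\le3F$, and so $J_t\ge H/18$.

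Put $\kappa=\sqrt{s_*/K}$. Since $s(H)\le3s_*$, we have $\beta/H\le2\nu\kappa$. Let $Y=\beta b_t(A)$, where $A$ is a cascade from $S_t$ under $\ell_t$, and set
$$\mu=\mathbb E_\ell Y,\qquad q=\min\{1,\mu/H\}.$$
Lemma 3 gives
$$f+\mu+\eta H\ge\min\{J_t,4H\},\qquad\text{where }\eta=C\iota\kappa/\nu+1/n.$$
If $J_t\le4H$, then $\varepsilon_t\le18(\mu/H+\eta)$. Otherwise $\mu/H+\eta\ge2$. As $\varepsilon_t\le1$, both cases give
$$\varepsilon_t\le18(q+\eta).\tag{7}$$
Over all rounds, the terms $\eta$ sum to at most $C\iota\kappa\sqrt{\Gamma n}+1$.

In the tabular case, $q\le\beta I_t/H\le2\nu\kappa I_t$. Lemma 1 and (5) then prove the first bound in (4).

In the general case, we must account for the truncation in $I_t$. We may assume $\mu>0$. Since $Y/(Y+\beta d)\le\min\{1,b_t(A)/d\}$ and $\ell_t\le\bar w$, Cauchy–Schwarz gives
$$\mu^2\le\mathbb E_\ell\Big[\frac{Y}{Y+\beta d}\Big]\,\mathbb E_\ell[Y(Y+\beta d)]\le\beta I_t\mu+\frac{I_t}{d}\,\mathbb E_\ell Y^2.\tag{8}$$
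Let $\bar H=\max\{H,\mu\}$, so that $q=\mu/\bar H$. Marginal gains for the weights $\beta b_t$ are at most those for $\mathbf 1+\beta b_t$. By stability, Lemma 4 therefore applies with $\Lambda=5(f+\mu)/K\le15\bar H/K$.

Insert the first bound of Lemma 4 in (8) and divide by $\mu\bar H$:
$$q\le2\nu\kappa I_t+\Big(1+\frac{15\tau}{K}\Big)\frac{I_t}d.$$
Together with (5), (7) and Lemma 1, this proves (2).

Now insert the second bound of Lemma 4 in (8) and divide by $\bar H^2$:
$$q^2\le q\Big(2\nu\kappa I_t+\frac{16FI_t}{Kd}\Big)+\frac{225FI_t}{K^2d}.$$
It follows that
$$q\le2\nu\kappa I_t+\frac{16FI_t}{Kd}+\frac{15}K\sqrt{\frac{FI_t}{d}}.$$
We sum this using Lemma 1 and (6). Since $\kappa\le\sqrt F/K$, inequalities (5) and (7) give (1). $\square$

### A.2 Sensitivity of stable sets

The following inequality is the main ingredient of Lemma 3.

**Theorem 3.** *Let $S$ be stable for $(y,p)$. Write $J=f_y(S,p)$, $f=f(S,p)$ and $P_u=\mathbb P_p(u\in A)$, and let $\partial_e$ denote the derivative in $p(e)$. For every $h\in[0,\infty)^{\mathcal E}$,*
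$$\Big(\sum_e\sqrt{p(e)(1-p(e))}\;h(e)\,\partial_eJ\Big)^2\le C\log(2K)\,\frac{J^2s(f)}{K}\sum_{e=(u,u')}P_u\,h(e)^2.$$

**Proof.** For a target node $v$, let $B_v$ be the set of nodes that reach $v$ along live edges, including $v$. For every node $u$, stability gives
$$\sum_vy(v)\,\mathbb P(u\in B_v,\ v\notin A)\le\frac{5J}K,\qquad\sum_vy(v)\,\mathbb P(u\in B_v)\le6J.\tag{9}$$
Indeed, the first sum is the marginal gain of $u$, and the second is $f_y(\{u\},p)$.

Call an edge *pivotal* for $v$ if changing its state changes whether $v\in A$. Then $\partial_eP_v=\mathbb P(e\text{ is pivotal for }v)$.

*Backward search.* Start with only $v$ discovered. Repeatedly examine the first unexamined edge, in a fixed order, whose head is discovered. If it is live, discover its tail. The search discovers $B_v$ and examines exactly the edges with head in $B_v$. In particular, it examines every pivotal edge.

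Let $e_i=(u_i,u_i')$ be the $i$-th examined edge, and let $p_i=p(e_i)$. Conditionally on the first $i-1$ steps, define:

- $\phi_{i-1}$, the probability that $v\notin A$;
- $\psi_i$, the same probability when $e_i$ is forced to be dead;
- $g_i$, the probability that $e_i$ is pivotal for $v$.

Then $\phi_{i-1}=\psi_i-p_ig_i$. The sequence $(\phi_i)$ is a martingale that ends at $\mathbf 1\{v\notin A\}$, and its $i$-th increment has conditional variance $p_i(1-p_i)g_i^2$.

We claim that $g_i\le P_{u_i}\psi_i$. Force $e_i$ to be dead and finish the search, obtaining a set $B$. For $e_i$ to be pivotal, we need $B\cap S=\emptyset$, which has probability $\psi_i$, and we need a live path from $S$ to $u_i$. Such a path must avoid $B$, so it uses only unexamined edges. Given the search, it exists with probability at most $P_{u_i}$. This proves the claim, and hence
$$g_i\le2P_{u_i}\phi_{i-1}\qquad\text{whenever }P_{u_i}\le1/2.\tag{10}$$

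*Cauchy–Schwarz.* The sum in the theorem equals
$$\sum_vy(v)\,\mathbb E\sum_i\sqrt{p_i(1-p_i)}\;h(e_i)\,g_i.$$
Steps with $P_{u_i}=0$ have $g_i=0$ and can be omitted. The square of this sum is at most $\Sigma_1\Sigma_2$, where
$$\Sigma_1=\sum_vy(v)\,\mathbb E\sum_i\Big(\phi_{i-1}+\frac1K\Big)P_{u_i}h(e_i)^2,\qquad\Sigma_2=\sum_vy(v)\,\mathbb E\sum_i\frac{p_i(1-p_i)g_i^2}{P_{u_i}(\phi_{i-1}+1/K)}.$$

*Bound on $\Sigma_1$.* For $e=(u,u')$, the tower rule gives
$$\mathbb E\sum_i\mathbf 1\{e_i=e\}\phi_{i-1}=\mathbb P(u'\in B_v,\ v\notin A).$$
Thus (9) yields
$$\Sigma_1\le\frac{11J}K\sum_{e=(u,u')}P_uh(e)^2.\tag{11}$$

*Bound on $\Sigma_2$: frequently influenced tails.* Fix $\rho\in(0,1/2]$. Let $\Psi(z)=-\log(z+1/K)$. From $r-\log(1+r)\ge r^2/(2\max\{1,1+r\})$ for $r>-1$, we obtain
$$\Psi(z')-\Psi(z)-\Psi'(z)(z'-z)\ge\frac{(z'-z)^2}{4(z+1/K)}\qquad\text{for }z,z'\in[0,1].$$
Apply this along the martingale. Since $\Psi(\phi_0)\ge\Psi(1)$,
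$$\mathbb E\sum_i\frac{p_i(1-p_i)g_i^2}{\phi_{i-1}+1/K}\le4P_v\big(\Psi(0)-\Psi(1)\big)=4P_v\log(K+1).$$
So the steps with $P_{u_i}>\rho$ contribute at most $4J\log(K+1)/\rho$ to $\Sigma_2$.

*Bound on $\Sigma_2$: rarely influenced tails.* By (10), the remaining steps contribute at most $2T$, where
$$T=\sum_vy(v)\sum_{e=(u,u'):\,P_u\le\rho}\mathbb P(e\text{ is live and pivotal for }v).$$
Every live pivotal edge lies on every live path from $S$ to $v$. Hence $T\le\tau J$. For the same reason, at most one edge leaving a given node is live and pivotal for $v$.

For a second bound on $T$, fix $u$ with $P_u\le\rho$, so that $u\notin S$. Let $B'$ be the set of nodes that reach $v$ after all edges entering $u$ are deleted. Let $E$ be the event that $u\in B'$ and $B'\cap S=\emptyset$. If an edge leaving $u$ is live and pivotal for $v$, then $E$ holds and $u\in A$.

Condition on a value of $B'$ for which $E$ holds. This reveals information only about edges with head in $B'\setminus\{u\}$. A live path from $S$ to $u$ uses none of them, since otherwise a seed would belong to $B'$. Therefore $\mathbb P(E,\,u\in A)\le P_u\mathbb P(E)$, and consequently
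$$\mathbb P(E,\ u\in A)\le2P_u\,\mathbb P(E,\ u\notin A)\le2P_u\,\mathbb P(u\in B_v,\ v\notin A).$$
Summing over $v$ and $u$ and using (9),
$$T\le\frac{10J}K\sum_{u:\,P_u\le\rho}P_u\le\frac{10J}K\min\{f,\rho L\}.$$

*Conclusion.* We have shown that
$$\Sigma_2\le CJ\left(\frac{\log(2K)}\rho+\min\Big\{\tau,\ \frac fK,\ \frac{\rho L}K\Big\}\right).$$
The better of $\rho=\frac12$ and $\rho=\frac12\sqrt{K/L}$ gives $\Sigma_2\le C\log(2K)Js(f)$. Multiplying by (11) completes the proof. $\square$

### A.3 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $J\ge K$ be the current value of $f_y$. Estimates have error at most $1/4$, so an accepted swap leads to a value of at least
$$J+J/K-3/4\ge J(1+1/(4K)).$$
There are thus at most $8K\log y(\mathcal V)$ swaps.

At termination, every swap has value at most $J+J/K+3/4\le(1+2/K)J$. Let $u\notin S$. By submodularity, some $K$-element subset of $S\cup\{u\}$ retains at least a fraction $K/(K+1)$ of its value. That subset is $S$ or a swap of $S$. Hence
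$$f_y(S\cup\{u\},p)\le(1+1/K)(1+2/K)J\le(1+5/K)J.\qquad\square$$

**Proof of Lemma 3.** For a fixed set $S$, let $\Phi_S(\zeta)=f_{y_\zeta}(S,p_\zeta)$. Dots denote derivatives in $\zeta$. Since $h\le\pi/2$,
$$\dot p_\zeta=-2h\sqrt{p_\zeta(1-p_\zeta)},\qquad|\dot p_\zeta|\le2,\qquad|\ddot p_\zeta|\le5,\qquad b(\mathcal V)\le3|\mathcal E|.$$
Each $P_v$ is multilinear and monotone in $p$, so its first and second partial derivatives have absolute value at most 1. Thus $|\dot P_v|\le2|\mathcal E|$ and $|\ddot P_v|\le9|\mathcal E|^2$. It follows that
$$|\dot\Phi_S|,\ |\ddot\Phi_S|\le13|\mathcal E|^2(L+3\beta|\mathcal E|)\le m/n.\tag{12}$$

Let $S^j$ be the set after step $j$, and put $V_j=\Phi_{S^j}(j/m)$. By Lemma 2, $S^j$ is stable at $\zeta=j/m$, and $V_{j+1}\ge\Phi_{S^j}((j+1)/m)$. Let $V=\min\{V_0,4H\}\ge1$.

If $V_j>2V$, then (12) gives $V_{j+1}\ge V_j-1/n\ge V$.

If $V_j\le2V$, then both the weighted and the unweighted spread of $S^j$ at $\zeta=j/m$ are at most $8H$. Put $X=f_b(S^j,p_{j/m})$. Theorem 3 and $s(8H)\le8s(H)$ give
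$$\dot\Phi_{S^j}(j/m)\ge\beta X-2\sqrt{aX}\ge-\frac a\beta,\qquad\text{where }a=C\log(2K)\frac{H^2s(H)}K.$$
By Taylor's theorem and (12), $V_{j+1}\ge V_j-(a/\beta+1/n)/m$.

In both cases, the inequality $V_j\ge V-(j/m)(a/\beta+1/n)$ passes from $j$ to $j+1$. It holds at $j=0$, and at $j=m$ it is the claim. $\square$

### A.4 Proof of Lemma 4

We use two classical inequalities for independent edges. By Harris's inequality [8], an increasing function and a decreasing function of the edge states have nonpositive covariance. By the van den Berg–Kesten inequality [3], the probability that there are edge-disjoint live paths from $S$ to $u$ and from $u$ to $v$ is at most $P_u\,\mathbb P(u\text{ reaches }v)$.

Fix $v$ and order the paths from $S$ to $v$, allowing paths with no edges. Let $E_{\mathsf p}$ be the event that $\mathsf p$ is the first live path. Let $|\mathsf p|$ be its number of edges, and let $S_{\mathsf p}$ be $S$ together with the nodes of $\mathsf p$.

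Condition on $\mathsf p$ being live. Then $E_{\mathsf p}$ is a decreasing event in the other edges. The variable $Y$ equals the weight influenced by $S_{\mathsf p}$, which is increasing and does not depend on the edges of $\mathsf p$. Harris's inequality and submodularity give
$$\mathbb E[Y\mathbf 1_{E_{\mathsf p}}]\le\mathbb P(E_{\mathsf p})\,f_z(S_{\mathsf p},p)\le\mathbb P(E_{\mathsf p})(\mu+\Lambda|\mathsf p|).$$

Let $k_v$ be the length of the first live path to $v$, with $k_v=0$ if $v\notin A$. Summing over paths, and then over $v$ with weights $z(v)$, we get
$$\mathbb EY^2\le\mu^2+\Lambda\sum_vz(v)\,\mathbb Ek_v.$$
The last sum is at most $\tau\mu$. Counting the nodes on the path and applying the van den Berg–Kesten inequality shows that it is also at most
$$\sum_uP_u\,f_z(\{u\},p)\le f(S,p)(\mu+\Lambda).\qquad\square$$

### A.5 Proof of Lemma 5

Reveal the edges leaving influenced nodes in breadth-first order. Abort just before any edge that would raise the sum of $h(e)^2$ over revealed edges above 1. Let $X\le1$ be the final value of this sum, and let $Q_\ell$ and $Q_U$ be the laws of the transcript under $\ell$ and $U$. With $I=\mathbb E_\ell\min\{1,b(A)\}$, we have $\mathbb E_\ell X\le I$ and $Q_\ell(\text{abort})\le I$.

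By the definition of $h$,
$$\sqrt{U(e)\ell(e)}+\sqrt{(1-U(e))(1-\ell(e))}=\cos h(e).$$
Dividing the two summands by $\cos h(e)$ gives a distribution for the state of each revealed edge, and hence a distribution on transcripts. Along any transcript, $\prod\cos h(e)\ge1-X/2\ge1/(1+X)$. Summing over transcripts gives
$$1\le\sum\sqrt{Q_\ell Q_U}\,(1+X).$$

Let $\mathsf H^2=\sum(\sqrt{Q_U}-\sqrt{Q_\ell})^2$. By Cauchy–Schwarz and $X^2\le X$,
$$\frac{\mathsf H^2}2=1-\sum\sqrt{Q_\ell Q_U}\le\sum\sqrt{Q_\ell Q_U}\,X\le I+\mathsf H\sqrt I.$$
So the total variation distance between $Q_\ell$ and $Q_U$ is at most $\mathsf H\le3\sqrt I$.

Consider the function of the transcript that equals $|A|-K$ if the exploration finishes, and $N$ if it aborts. It takes values in $[0,N]$. Its mean under $Q_U$ is at least $f(S,U)-K$, and its mean under $Q_\ell$ is at most $f(S,\ell)-K+NI$. Therefore
$$f(S,U)-f(S,\ell)\le3N\sqrt I+NI\le4N\sqrt I.\qquad\square$$

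### A.6 Proof of Lemma 1

*Validity of the intervals.* In breadth-first order, the next edge is determined by the past, and its state is a fresh Bernoulli variable. Let $Q_k=\|\hat\theta_k-\theta^*\|_{M_k}^2$, so that $Q_0\le1$. For observation $k$, put
$$\eta=\frac{o_k-x_k^\top\theta^*}{\sigma_k},\qquad a=\frac{x_k^\top(\hat\theta_{k-1}-\theta^*)}{\sigma_k},\qquad\omega=\frac{\|x_k\|^2_{M_{k-1}^{-1}}}{\sigma_k^2}.$$
The Sherman–Morrison formula and the matrix determinant lemma give
$$Q_k-Q_{k-1}=Z-\frac{a^2}{1+\omega},\qquad Z=\frac{2\eta a+\eta^2\omega}{1+\omega},\qquad G_k-G_{k-1}=\log(1+\omega).$$

Suppose that $Q_j\le c_j^2$ for all $j<k$. The current intervals are then valid, so $\sigma_k^2$ is at least the variance of $o_k$. Conditionally on the past, $\mathbb E\eta=0$ and $\mathbb E\eta^2\le1$. Also, $\sigma_k^2\ge r_{k-1}(x_k)$ implies $|\eta a|\le1$ and $\eta^2\omega\le1$. Hence
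$$|Z|\le3,\qquad\mathbb EZ\le\frac\omega{1+\omega},\qquad\mathbb EZ^2\le\frac{8a^2+2\omega}{1+\omega}.$$
Using $\exp(z)\le1+z+z^2$ for $|z|\le1$, we find
$$\log\mathbb E\exp\Big(\frac{Q_k-Q_{k-1}}8\Big)\le\frac5{32}\cdot\frac\omega{1+\omega}\le\frac{G_k-G_{k-1}}4.$$

So $\exp(Q_k/8-G_k/4)$, stopped at the first $k$ with $Q_k>c_k^2$, is a nonnegative supermartingale. It starts at a value of at most $\exp(1/8)$, and at a violation it exceeds $\exp(1/8)/\delta$. By the maximal inequality, a violation has probability at most $\delta$. Without one, all intervals are valid by Cauchy–Schwarz. In the tabular case, take a union bound over edges.

*Total uncertainty.* Let $k$ now be the total number of observations, and let $M$ be the matrix at the start of round $t$. Consider an edge observed in that round, with regression parameter $\sigma^2$. Put
$$\varrho=c_k\|x_e\|_{M^{-1}},\qquad g=U_t(e)-\ell_t(e),\qquad v=U_t(e)(1-\ell_t(e)).$$
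Then $g\le\min\{2\varrho,v\}$ and $\sigma^2\le v+\varrho$. If $g=0$, then $h_t(e)=0$. Otherwise
$$\sin h_t(e)=\frac{g}{\sqrt v+\sqrt{\ell_t(e)(1-U_t(e))}}\le\frac g{\sqrt v}.$$
In either case, $h_t(e)^2\sigma^2\le\frac{\pi^2}4(g^2+g\varrho)\le15\varrho^2$.

Let $X_t$ be the sum of $\|x_e\|^2_{M^{-1}}/\sigma^2$ over the observations of round $t$. We have shown that $b_t(A_t)\le15c_k^2X_t$. During the round, the log-determinant increases by at least $\log(1+X_t)\ge\frac12\min\{1,X_t\}$. Therefore
$$\sum_t\min\{b_t(A_t),d\}\le2(15c_k^2+d)G_k.\tag{13}$$

Let $\lambda_j$ be the largest eigenvalue of $M_j$. Since $\sigma_j^2\ge\|x_j\|_2/\sqrt{\lambda_{j-1}}$, we have $\lambda_j\le\lambda_{j-1}+\sqrt{\lambda_{j-1}}$. Thus $\sqrt{\lambda_k}\le1/D+k$, and $G_k\le2d\log(1+Dk)$.

Every seed set has spread at most $F$, so $\mathbb Ek\le nF\Delta$. The function $z\mapsto\log^2(3+z)$ is concave on $[0,\infty)$, so Jensen's inequality bounds the expectation of (13) by $Cd^2\iota^2$.

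In the tabular case, apply (13) to each edge separately, with $d=1$ and $k\le n$, and use $h^2\le3\min\{h^2,1\}$. Summing over edges gives $C|\mathcal E|\iota^2$. $\square$

## B Proof of Theorem 2

Both parts use a standard testing argument. By the chain rule, the Kullback–Leibler divergence between the laws of the interaction under two parameters is the expected sum of the Bernoulli divergences of the observed edges. An edge with probabilities $p$ and $p'$ contributes at most $(p-p')^2/(p'(1-p'))$. If the total is at most $1/2$, Pinsker's inequality shows that any guess between the two parameters is wrong with average probability at least $1/4$.

### B.1 Proof of part (a)

*Construction.* Set
$$k=d-1,\qquad\lambda=\Big\lfloor\frac{F_0}{9K}\Big\rfloor,\qquad s=\min\{\tau-1,\lambda\},\qquad\epsilon=\min\Big\{\frac1{2s},\ \frac k{8\sqrt{nKs}}\Big\}.$$
For every *type* $a\in\{\pm1\}^k$, create $K$ disjoint complete binary trees of depth $s$, directed away from their roots. Attach $\lambda$ private out-neighbors to every node at depth $s$.

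Tree edges of type $a$ have feature $\frac12(1,a/\sqrt k)$, and attached edges have feature $(1,0)$. The parameter is $\theta^*=(1,\epsilon\omega/\sqrt k)$, where $\omega$ is uniform on $\{\pm1\}^k$.

Attached edges are always live. Tree edges of type $a$ are live with probability $m_a/2\in[1/4,3/4]$, where
$$m_a=1+\epsilon\Big(1-\frac{2\operatorname{Ham}(a,\omega)}k\Big)$$
and $\operatorname{Ham}$ is the Hamming distance.

*Cost of a wrong type.* A root of type $a$ has spread $g(m_a)$, where $g(m)=\sum_{j=0}^sm^j+\lambda m^s$. Every node in its component has spread at most $g(\max\{1,m_a\})$. By subadditivity, the $K$ roots of type $\omega$ are optimal. Since $(1+\epsilon)^s\le2$,
$$F=Kg(1+\epsilon)\le6K\lambda\le F_0.$$
We have $g'\ge\lambda s$ on $[1,\infty)$. So each seed in a component of type $a$ contributes at least $\lambda s\epsilon\operatorname{Ham}(a,\omega)/k$ to the regret of its round.

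*Information.* Any $K$ seeds reveal at most $4Ks$ tree edges in expectation. Flipping one coordinate of $\omega$ changes each of their probabilities by $\epsilon/k$. The resulting divergence is at most
$$4nKs\cdot\frac{16\epsilon^2}{3k^2}\le\frac13.$$
Each coordinate of each seed's type is a guess of the corresponding coordinate of $\omega$, so it is wrong with probability at least $1/4$.

The regret averaged over $\omega$ is therefore at least $nK\lambda s\epsilon/4$. The claim follows from $\lambda\ge F_0/(18K)$, $s\ge\min\{\tau,F_0/K\}/18$ and $k\ge d/2$. $\square$

### B.2 Proof of part (b)

Set
$$\lambda=\Big\lfloor\frac L{31K}\Big\rfloor,\qquad s=\min\{K,\lfloor\sqrt\lambda\rfloor\},\qquad W=4s^2,\qquad r=\Big\lceil\frac{12\lambda}s\Big\rceil.$$
Note that $12\lambda\le rs\le13\lambda$.

*A near-critical gadget.* The gadget with parameter $m\in[1/4,1]$ has $s$ roots in layer 0, then layers $1,\dots,s$ of $W$ nodes each, and finally $4s\lambda$ targets. Every node of layer $j<s$ has an edge of probability $m/W$ to every node of layer $j+1$. Every node of layer $s$ has an edge of probability $1/(4s)$ to every target.

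The gadget has at most $9s\lambda$ nodes. Counting paths shows that any single node influences at most $s+1+\lambda\le3\lambda$ of them in expectation.

Let $g(m)$ be the spread inside the gadget when all roots are seeded, and let $Z_j$ count the influenced nodes of layer $j$. At $m=1$,
$$Z_j-\frac{Z_j^2}{2W}\le\mathbb E[Z_{j+1}\mid Z_j]\le Z_j,\qquad\mathbb E[Z_{j+1}^2\mid Z_j]\le Z_j^2+Z_j.$$
Hence $\mathbb EZ_j^2\le2s^2$ for $j\le s$, and $\mathbb EZ_s\ge3s/4$. The expected number of influenced targets is at least
$$\lambda\Big(\mathbb EZ_s-\frac{\mathbb EZ_s^2}{8s}\Big)\ge\frac{\lambda s}2.$$
At $m_0=4^{-1/s}$, it is at most $\lambda sm_0^s=\lambda s/4$. The contributions of the other layers are monotone in $m$, so $g(1)-g(m_0)\ge\lambda s/4$.

Divide $[m_0,1]$ into $Q=\lceil7\sqrt{nK/s}\,\rceil$ equal intervals. Since $1-m_0\le2/s$, one of them, say $[m_{\rm lo},m_{\rm hi}]$, satisfies
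$$m_{\rm hi}-m_{\rm lo}\le\frac2{sQ},\qquad g(m_{\rm hi})-g(m_{\rm lo})\ge\frac{\lambda s}{4Q}.\tag{14}$$

*The network.* A *block* consists of a positive gadget and a negative gadget. For each pair of a positive root and a negative root, it also contains $r$ extra nodes, joined from both roots by edges of probability 1. These extra nodes penalize seed sets that mix the two gadgets. A block has at most $31s\lambda$ nodes.

Take $\lfloor K/s\rfloor$ blocks and $K-s\lfloor K/s\rfloor$ out-stars. Each star has $rs$ nodes and edges of probability 1. This uses at most $31K\lambda\le L$ nodes, and we pad with isolated nodes.

Let $\theta^*=(1,\omega)$, with $\omega$ uniform on $\{\pm1\}$. Edges between consecutive layers of a gadget with sign $\pm$ have feature
$$\frac1{2W}\big(m_{\rm hi}+m_{\rm lo},\ \pm(m_{\rm hi}-m_{\rm lo})\big).$$
Every other edge has feature $(p,0)$, where $p$ is its prescribed probability. Gadgets of sign $\omega$ then have parameter $m_{\rm hi}$, and the others have parameter $m_{\rm lo}$.

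*Cost of a wrong sign.* Subtract a price of $rs/2$ per seed from the spread, and call the result the net value. All feasible sets pay the same total price.

Suppose that a block contains $a$ seeded roots of one sign, $a'\le a$ seeded roots of the other sign, and $k$ other seeds. We say that the block *votes* for the first sign, breaking ties in favor of $+$. Let $m$ be the parameter of the gadget with that sign. The roots cover $r(s(a+a')-aa')$ extra nodes. By subadditivity, the net value of the block is at most
$$\frac{rs^2}2+g(m)-\frac r2\big[(s-a)(s-a')+aa'\big]-\frac{rsk}2+3\lambda(a'+k).$$
Considering $a\ge s/2$ and $a<s/2$ separately shows that $(s-a)(s-a')+aa'\ge sa'/2$. Since $rs\ge12\lambda$, the net value is at most $rs^2/2+g(m)$. Equality holds when $a=s$ and $a'=k=0$.

A star has net value at most $rs/2$, attained by seeding its center. An isolated node has net value at most 0. So the roots of sign $\omega$ together with the star centers, exactly $K$ seeds in all, form an optimal set. By (14), each block that votes for $-\omega$ contributes at least $\lambda s/(4Q)$ to the regret of its round.

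*Information.* In any round, the expected number of influenced nodes in layers $0,\dots,s-1$ is at most $Ks$. Each has $W$ outgoing edges that depend on $\omega$, with probabilities in $[1/(4W),1/4]$. The divergence between the two values of $\omega$ is thus at most
$$\frac{16}3\,nKs\,(m_{\rm hi}-m_{\rm lo})^2\le\frac{64nK}{3sQ^2}\le\frac12.$$
Every vote is therefore wrong with probability at least $1/4$.

There are at least $K/(2s)$ blocks, and $Q\le8\sqrt{nK/s}$. The regret averaged over $\omega$ is at least
$$n\cdot\frac K{2s}\cdot\frac14\cdot\frac{\lambda s}{4Q}\ge\frac{\lambda\sqrt{nKs}}{256}\ge c\min\{L,\ L^{5/4}K^{-3/4}\}\sqrt n.\qquad\square$$
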